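\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Stability Is Nearly Free in Misspecified Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

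\begin{document}
\maketitle

\begin{abstract}
Inference after an adaptive experiment often rests on stability: the assignment probabilities should be close to nonrandom. Guo and Xu observed that standard contextual bandit algorithms can lose this property when their outcome model is wrong. The stable alternatives that they analyze can have linear regret. We show that this sacrifice is unnecessary, even for exponentially large policy classes.

For any $N$ policies over $K$ actions and $S$ context types, we construct an algorithm whose assignment probabilities all lie within a factor $e^{\pm\eps}$ of deterministic values, with probability $1-1/T$. Its regret against the best policy is $\eps^{-1}\sqrt{KT}\,\mathrm{polylog}(NKST)$, which is optimal up to the logarithmic factor. We assume no outcome model, no gap and no stationarity. For an arbitrary fixed sequence of contexts, the dependence on $S$ disappears. As a consequence, ordinary inverse-probability-weighted sandwich intervals are uniformly valid at nearly minimax regret. The proof gives a general criterion under which averaging over subsamples stabilizes a learner, and meets the criterion by making the learner's internal feedback differentially private.
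\end{abstract}

\section{Introduction}

An adaptive experiment has two jobs. It should treat its participants well, and it should produce evidence that another team could reproduce. Contextual bandit algorithms do the first job by changing the assignment probabilities as outcomes arrive. This endangers the second. Two runs in the same population can end up with very different designs, and the usual normal approximations can fail.

Guo and Xu \cite{GX} study this problem when no correct outcome model is available. They prove that inverse-probability-weighted Z-estimators (IPW-Z) are asymptotically normal if the inverse propensities stabilize, and they show numerically that LinUCB need not stabilize. They recommend simple or smooth designs. The algorithms they certify either ignore the context or keep a fixed amount of exploration, often with a high softmax temperature. All of these can lose a constant amount of reward per round to the best contextual policy.

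This leaves a basic question: \textbf{without an outcome model, can a stable algorithm learn the best policy in a rich class at nearly the optimal rate?} The size of the class is central. Even linear rules form a class whose size $N$ is exponential in the dimension. Treating each policy as an arm costs a factor $\sqrt N$ and is therefore useless. Without a stability requirement, EXP4 achieves regret $O(\sqrt{KT\log N})$ \cite{ACFS}.

We answer the question affirmatively. The stability we obtain is multiplicative, so it controls inverse propensities as large as order $\sqrt T$, up to logarithms. It holds simultaneously at every round, context and action.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{The price of stability.} The minimax regret of $\eps$-stable algorithms is $\min\{T,\sqrt{KT}/\eps\}$, up to a factor polylogarithmic in $N,K,S,T$ (Theorems \ref{thm:main} and \ref{thm:lower}). This covers both i.i.d.\ data and arbitrary fixed sequences.
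\item \textbf{Uniform inference.} Under our algorithm, the unmodified IPW-Z sandwich interval is valid uniformly over environments, including those with tied policies or drifting outcomes (Theorem \ref{thm:inference}).
\item \textbf{A limit of smoothing.} For exponential weights with a probability floor, stability is incompatible with regret $o(T^{2/3})$ (Proposition \ref{prop:softmax}).
\item \textbf{A new criterion for stability.} A learner can be stabilized by averaging if it uses a small share of the data and no single observation has much influence on it (Theorem \ref{thm:average}). The criterion asks for neither convergence nor contraction.
\end{itemize}

\subsection{Related work}

Stability conditions for adaptive inference go back to Lai and Wei \cite{LW}. The closest low-regret algorithms are the regularized EXP4 of Praharaj and Khamaru \cite{PK}, which assumes a linear outcome model, and the regularized EXP3 of Halder et al.\ \cite{Halder}, which treats stochastic arms without contexts and tolerates corruption below order $\sqrt T$. Both stabilize time averages of the design. Chen and Lu \cite{CL} prove a trade-off between regret and the variability of arm counts. Our lower bound adapts their change-of-measure idea. Zhang et al.\ \cite{ZCTM} connect stability to the replicability of digital health trials.

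Other work repairs the estimator and leaves the design alone \cite{Hadad,Bibaut,LDR}. This gives valid intervals for stationary data under unstable policies, but the design remains irreproducible. For fixed sequences of potential outcomes, Li and Zhao \cite{LZ} and Sengupta et al.\ \cite{Sengupta} prove central limit theorems under variance convergence or design stability conditions. We supply a low-regret contextual design whose variances stabilize on every such sequence.

Several of our tools are borrowed. The exploration bonus comes from EXP4.P \cite{BLLRS}, the multiplicative update from Prod \cite{CMS}, and the potential is a nested logit \cite{McF}. Lemma \ref{lem:count} is a variant of the relative-error query release of Ghazi et al.\ \cite{PREM}, which builds on private multiplicative weights \cite{HR} and individual privacy accounting \cite{KMS}. We prove the version we need, and apply it over dyadic intervals as in \cite{DNPR}. Averaging over subsamples is known to give additive stability \cite{SBW}. The proof of our multiplicative version for adaptive data is a strong data processing argument in the spirit of \cite{AG}.

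\paragraph*{Section layout}
Section \ref{sec:setup} describes the model and Section \ref{sec:results} states the main results. Section \ref{sec:sufficient} gives the averaging criterion and the algorithm. The appendices contain all proofs.

\section{Problem Setup}\label{sec:setup}

There are $K\ge2$ actions and a known horizon $T\ge2$. Round $t$ has three steps.
\begin{itemize}
\item \textbf{Context:} The algorithm sees $X_t$.
\item \textbf{Action Selection:} It draws $A_t$ from $\pi_t(\cdot\mid X_t)$ using fresh randomness. The function $\pi_t$ is chosen before the round.
\item \textbf{Outcome:} It sees $Y_t=Y_t(A_t)\in[0,1]$.
\end{itemize}
We write $\cH_t$ for the data from the first $t$ rounds. The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are independent over $t$. Their laws, which we call the \emph{environment}, are otherwise arbitrary and may change in every round.

The algorithm is given policies $e_1,\dots,e_N$, each mapping contexts to actions. Its regret is
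\[
\Reg=\max_i V_i(T)-\sum_{t\le T}\EE Y_t,
\qquad V_i(t)=\sum_{s\le t}\EE\,Y_s(e_i(X_s)).
\]
The \emph{type} of a context $x$ is the vector $(e_1(x),\dots,e_N(x))$. We assume that the type of $X_t$ lies in a nonrandom set $\cX_t$ of at most $S$ elements, known at the start of round $t$.

\begin{example}[Fixed sequences]
If every law is a point mass, we obtain the design-based model of causal inference, or equivalently an oblivious adversary. The set $\cX_t$ is read off from $X_t$, so $S=1$ for any contexts and any policy class.
\end{example}

\begin{example}[Linear rules with random contexts]\label{ex:linear}
Take i.i.d.\ rounds with $X_t\in\RR^d$, as in \cite{GX}. Consider all rules $x\mapsto\arg\max_a\beta_a^\top x$ with $n$-bit coefficients and ties broken by index. Then $\log N\le Kdn$. The type is determined by the signs of at most $NK^2$ linear forms, so $S\le(2NK^2+1)^d$. Hence $\log(NS)$ is polynomial in $K,d,n$. For any other class, $\log S$ is at most the number of bits used to store a context.
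\end{example}

\subsection{Inference Targets}

Given scores $g_a(x,y;\theta)\in\RR^p$, the target $\theta^*\in\RR^p$ is the zero of
\[
G(\theta)=\frac1T\sum_{t\le T}\sum_a\EE\,g_a(X_t,Y_t(a);\theta).
\]
With i.i.d.\ rounds and one block of coordinates per action, this includes the projection parameters, measurement-error parameters and policy values of \cite{GX}. The IPW-Z estimator $\hat\theta$ minimizes $\|G_T(\theta)\|$ over a parameter set $\Theta$, where
\[
G_T(\theta)=\frac1T\sum_{t\le T}\psi_t(\theta),\qquad
\psi_t(\theta)=\frac{g_{A_t}(X_t,Y_t;\theta)}{\pi_t(A_t\mid X_t)}.
\]

\subsection{Challenge}

Regret of order $\sqrt T$ allows only about $T^{-1/2}$ uniform exploration. A policy sampled at that rate has its total reward estimated with an error of order $T^{3/4}$. Every competitive policy must therefore be sampled much more often, even one that currently holds a share $1/N$ of the weight.

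Standard algorithms achieve this by feedback: policies that have been sampled too little gain weight. In a large class, the policies overlap in complicated ways, and the feedback can carry noise from one to another. The fixed-point analysis of \cite{GX} controls feedback by making it weak. Here it has to be strong enough to overcome a factor $N$.

\section{Statistical Inference Guarantees}\label{sec:results}

\paragraph{Stability of inverse propensities.}

\begin{definition}[Uniform stability]\label{def:stable}
An algorithm is \emph{$\eps$-stable} if, for every environment, there are deterministic assignment rules $\bar\pi_1,\dots,\bar\pi_T$ such that
\[
\PP\Big(e^{-\eps}\le \frac{\bar\pi_t(a\mid x)}{\pi_t(a\mid x)}\le e^{\eps}
\text{ for all $t\le T$, all $a$, and all $x$ with type in $\cX_t$}\Big)\ge1-\frac1T .
\]
\end{definition}

In particular, two independent deployments in the same environment use the same propensities up to a factor $e^{\pm2\eps}$, with probability at least $1-2/T$.

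\begin{remark}
The condition in \cite{GX} asks $1/\pi_t$, after a deterministic action-specific scaling, to converge in $L_1$ to a fixed function of the context. No fixed limit can be expected when the environment drifts. Definition \ref{def:stable} lets the deterministic reference vary freely and asks for uniform closeness to it. Neither condition formally implies the other. Both serve to make the conditional variance of the estimating equation asymptotically nonrandom.
\end{remark}

\paragraph{Main results.}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every policy class and every $\eps\in(0,1]$, there is an $\eps$-stable algorithm that satisfies
\[
\Reg\le C\,\frac{\sqrt{KT}}{\eps}\,\log^{16}(NKST)
\]
in every environment. All of its propensities are at least $\min\{1/K,\,1/(\eps\sqrt{KT})\}$.
\end{theorem}

In Example \ref{ex:linear}, the regret is $\eps^{-1}\sqrt T\,\mathrm{poly}(K,d,n,\log T)$, however nonlinear the rewards are. The next result shows that only the logarithmic factor can be improved.

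\begin{theorem}\label{thm:lower}
Let $\eps\le1/10$ and $T\ge7K$, and suppose the class contains the $K$ constant policies. Every $\eps$-stable algorithm has $\Reg\ge\frac1{640}\min\{T,\sqrt{KT}/\eps\}$ in some i.i.d.\ environment.
\end{theorem}

For inference, we let $T\to\infty$ and allow the environment and the scores to depend on $T$.

\begin{assumption}[Regularity]\label{ass:reg}
The numbers $K$ and $p$, a compact convex set $\Theta$ and a constant $C_g$ are fixed.
(i) Each $g_a$ is twice continuously differentiable in $\theta$, with values and derivatives bounded by $C_g$.
(ii) The ball of radius $1/C_g$ around $\theta^*$ lies in $\Theta$, and $\|G(\theta)\|\ge\|\theta-\theta^*\|/C_g$ on $\Theta$.
(iii) At $\theta^*$, we have $T^{-1}\sum_{t,a}\EE[g_ag_a^\top]\succeq I/C_g$.
\end{assumption}

\begin{theorem}\label{thm:inference}
Suppose Assumption \ref{ass:reg} holds and the data come from the algorithm of Theorem \ref{thm:main} with $\eps=\eps_T\to0$. For a unit vector $c$, define the sandwich standard error $\hat s$ by
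\[
\hat s^2=\frac1{T^2}\sum_t\big(c^\top\nabla G_T(\hat\theta)^{-1}\psi_t(\hat\theta)\big)^2 .
\]
Then $\liminf_T\PP(|c^\top(\hat\theta-\theta^*)|\le z_{1-\alpha/2}\,\hat s)\ge1-\alpha$. If the rounds are identically distributed for each $T$, then $c^\top(\hat\theta-\theta^*)/\hat s\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

Since any sequence of environments is allowed, these statements are uniform. Taking $\eps=1/\log T$ keeps the regret nearly minimax. Possible overcoverage for nonidentical rounds is the usual conservativeness of design-based variance estimates \cite{LZ}.

\begin{remark}
Theorem \ref{thm:main} concerns what is statistically possible. Its logarithmic factor is not optimized and is far too large for a trial of realistic size. The algorithm enumerates policies and types, and we make no claim of computational efficiency. We do not know whether $\log S$ is needed for random contexts.
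\end{remark}

\subsection{Policy Instability under Smoothing}

It is natural to hope that a higher temperature and a probability floor would suffice. Consider two actions, no contexts, and the two constant policies. Let $Z_t$ be the IPW estimate of the cumulative reward of action 1 minus that of action 2, and set
\begin{equation}\label{eq:softmax}
\pi_{t+1}(2)=\gamma+\frac{1-2\gamma}{1+e^{Z_t/\lambda}} .
\end{equation}

\begin{proposition}\label{prop:softmax}
Let $\lambda=\lambda_T>0$ and $\gamma=\gamma_T\le1/2$, with $\gamma T\to\infty$. If \eqref{eq:softmax} has worst-case regret $o(T^{2/3})$, then there are fixed outcome sequences and rounds $t_T\le T$ for which $\pi_{t_T}(2)$ converges in law to a fair coin on $\{0,1\}$.
\end{proposition}

The difficulty arises when an action first falls behind and later recovers. Its estimate then carries all the noise accumulated while it was rarely sampled.

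\section{Sufficient Conditions for Uniform Stability}\label{sec:sufficient}

In this section and its proofs, we identify each context with its type. We also replace each outcome $Y$ by $(1+Y)/2$, which halves the regret. Let $\mu_t$ be the law of $X_t$ and put
\[
y_t(x,a)=\EE[Y_t(a)\mid X_t=x]\in[\tfrac12,1],\qquad
\langle f,y_t\rangle=\sum_{x,a}\mu_t(x)f(a\mid x)y_t(x,a).
\]
For a sufficiently large absolute constant $C_0$, set
\[
\ell=\lceil C_0\log(NKST)\rceil,\qquad \kappa=\eps^2/\ell^4 .
\]

\paragraph{Learners that see a subsample.}

\begin{definition}[Pilot]\label{def:pilot}
A \emph{pilot} is a randomized online procedure with finitely many input ports $v$. Before round $t$, it outputs a proposed assignment rule $f_t(a\mid x)$ and requests $b_{v,t}(x,a)\ge0$, with $\sum_{v,a}b_{v,t}(x,a)\le\frac12$ for each $x$. It then receives at most one message. Given its past, the message is $o=(v,x,a)$ with probability
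\begin{equation}\label{eq:message}
p_o=\mu_t(x)\,y_t(x,a)\,b_{v,t}(x,a).
\end{equation}
We write $\emptyset$ for no message. Finally, the pilot updates its state using fresh randomness. Its history after $t$ rounds is $\cP_t$.
\end{definition}

A pilot does not choose the real actions. We run it on the real data as follows. Call round $s$ \emph{affordable} if $\sum_v b_{v,s}(x,a)\le\kappa\,\pi_s(a\mid x)$ for all $x,a$. In such a round, deliver $(v,X_s,A_s)$ with probability
\[
b_{v,s}(X_s,A_s)\,Y_s/\pi_s(A_s\mid X_s).
\]
In other rounds, deliver nothing. The \emph{averaged algorithm} plays
\begin{equation}\label{eq:host}
\pi_t(a\mid x)=\EE[f_t(a\mid x)\mid\cH_{t-1}].
\end{equation}
This average is over the pilot's coins and the delivery coins, with the data held fixed. It requires no knowledge of the environment.

\paragraph{From low influence to policy stability.}

\begin{theorem}\label{thm:average}
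Let $4/T^2\le\eps\le1$. Suppose that in every environment, with messages drawn from \eqref{eq:message} and $\bar\pi_t=\EE f_t$, a pilot satisfies the following.
\begin{itemize}
\item[(i)] \emph{(Floor)} $f_t(a\mid x)\ge1/T$ always.
\item[(ii)] \emph{(Low influence)} For all $s<t$, all $x,a$ and every message $o$ in round $s$,
\[
\EE[f_t(a\mid x)\mid\cP_{s-1},o]\le7\,\EE[f_t(a\mid x)\mid\cP_{s-1},\emptyset].
\]
\item[(iii)] \emph{(Small requests)} With probability at least $1-T^{-5}$, we have $\sum_vb_{v,t}(x,a)\le\frac\kappa3\bar\pi_t(a\mid x)$ for all $t,x,a$.
\end{itemize}
Then the averaged algorithm is $\eps$-stable with reference $\bar\pi$. Its expected total reward is at least $\sum_t\langle\bar\pi_t,y_t\rangle-2$.
\end{theorem}

The pilot itself may be highly unstable. Condition (ii) limits its response to one message, and allows a large response to the accumulated noise. Condition (iii) compares its random requests with its \emph{mean} proposal, so a learner cannot simply request data according to its own current policy.

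We obtain (ii) by passing all feedback through a private counting mechanism. We obtain (iii) by letting each learner request data at the smallest of the rates proposed by several coarser learners. That minimum is very unlikely to be much larger than their common mean.

\subsection{Counting with low influence}

\begin{lemma}\label{lem:count}
Let $U$ be a set of at most $KST$ elements, let $E_1,\dots,E_N\subseteq U$, and let $\zeta\in(0,\frac12]$. The mechanism of Appendix \ref{app:mechanism} takes a set $D\subseteq U$ and produces a random transcript, which determines estimates $\hat n_i$. It has two properties.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-\ell}$, for all $i$,
\[
\big|\hat n_i-|D\cap E_i|\big|\le4\zeta|D\cap E_i|+4\ell^5/\zeta.
\]
\item[(ii)] Let $D'=D\cup\{z\}$, and let $\Lambda$ be the likelihood ratio of the transcript under $D'$ relative to $D$. Then $\EE_{D'}\Lambda^\ell\le e^{1/\ell}$.
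\end{itemize}
\end{lemma}

A count of size $n$ can thus be released with error $\sqrt n\,\mathrm{poly}(\ell)$, which is comparable to its sampling error.

\subsection{A tree of learners}\label{sec:tree}

Set
\[
m=5\ell,\quad \sigma=\ell^{-9},\quad L=\frac{\ell^{14}\sqrt{KT}}{\eps},\quad
\lambda_j=Lm^j,\quad r_j=\kappa\,m^{-2j-2}.
\]
Assume $L\le T/2$, and let $J$ be the largest integer with $\lambda_J\le T/2$. The ports are the nodes of the complete $m$-ary tree with levels $0,\dots,J$. There are at most $T$ of them. A node $v$ at level $j$ has temperature $\lambda_v=\lambda_j$, so deeper nodes are coarser. Its subtree, including $v$, is $\cT(v)$. Write $\lfloor z\rfloor_2$ for the largest integer power of two not exceeding $z$. We omit time indices when they are clear.

\paragraph{Scores.}
For each policy $i$, node $v$ keeps a reward score $R_{v,i}$ and an exploration bonus $B_{v,i}$. It also keeps released approximations $\tilde R_{v,i}$ and $\tilde B_{v,i}$. All four start at zero. Policy $i$ is permanently \emph{retired} at $v$ once $\tilde B_{u,i}\ge3\ell$ occurs at some strict descendant $u$ of $v$. Until then it is \emph{alive} at $v$. We add a dummy policy $e_0=e_1$ that is always alive and always has zero scores. After $t$ rounds, define the wealths
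\[
w_{v,i}=\frac{(1-32/T)^t}{N+1}\exp\big(R_{v,i}+\min\{B_{v,i},3\ell\}\big)\,1\{i\text{ is alive at }v\},
\qquad \Phi_v=\sum_{i=0}^N w_{v,i}.
\]

\paragraph{Policies.}
A node $v$ at level $j$ combines the wealths in its subtree by
\[
\Psi^v_j=\Phi_v,\qquad
\Psi^v_k=(\Psi^v_{k-1})^{1/m}+e^{-\ell}\sum_{u\in\cT(v)\text{ at level }k}\Phi_u\qquad(j<k\le J).
\]
For $u\in\cT(v)$ at level $k$, put
\begin{equation}\label{eq:q}
q^v_{u,i}=e^{-\ell\,1\{u\ne v\}}\,\frac{w_{u,i}}{\Psi^v_k}\prod_{n=k+1}^J\frac{(\Psi^v_{n-1})^{1/m}}{\Psi^v_n}.
\end{equation}
These weights sum to one, by telescoping. The policy of node $v$ is
\[
P_v=\Big(1-\frac{\lambda_v}T\Big)Q_v+\frac{\lambda_v}{KT},\qquad
Q_v(a\mid x)=\sum_{u,i}q^v_{u,i}\,1\{e_i(x)=a\}.
\]
Let $\tilde P_v$ be given by the same formulas with the released scores in place of the exact ones. Fix one node $v_j$ at each level, and let $P_{v_{J+1}}\equiv1/K$. The pilot proposes
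\[
f_t=\Big(1-\sum_{j=1}^{J+1}m^{-j}\Big)P_{v_0}+\sum_{j=1}^{J+1}m^{-j}P_{v_j},
\]
computed from the state after round $t-1$.

\paragraph{Requests.}
A node $v$ at level $j$ requests
\[
b_{v,t}(x,a)=\Big\lfloor r_j\min_{u\text{ child of }v}\tilde P_u(a\mid x)\Big\rfloor_2 .
\]
For a leaf, the minimum is read as $1/K$.

\paragraph{Updates.}
At node $v$, each \emph{cell} $(t,x,a)$ carries two weights,
\[
\alpha=\log\Big(1+\frac1{\lambda_v\,b_{v,t}(x,a)}\Big),\qquad
\beta=\frac1{KT\,b_{v,t}(x,a)\,\lfloor\tilde P_v(a\mid x)\rfloor_2}.
\]
If message $(v,x,a)$ arrives in round $t$, add $\alpha$ to $R_{v,i}$ and $\beta$ to $B_{v,i}$ for every $i\ge1$ with $e_i(x)=a$.

\paragraph{Releases.}
When a dyadic interval of rounds ends, each node groups the cells of that interval by their value of $\alpha$. It runs Lemma \ref{lem:count} on each group with $\zeta=\alpha/\sigma$. Here $D$ is the set of cells whose messages it received, and $E_i$ is the set of cells with $e_i(x)=a$. After round $t$, the value $\tilde R_{v,i}$ is the sum of $\alpha\hat n_i$ over all groups in the binary decomposition of $[1,t]$. The value $\tilde B_{v,i}$ is obtained in the same way from $\beta$.

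\medskip
Requests, cell weights and retirements depend only on the transcripts of these releases. The exact scores enter only the proposal. The constant $\chi=KT/(r_j\lambda_j^2)=25\ell^{-22}$ does not depend on $j$. Since $b_{v,t}\ge r_j\lambda_j/(2KT)$, we have
\begin{equation}\label{eq:small}
\alpha\le\frac1{\lambda_vb_{v,t}}\le2\chi,\qquad \beta\le4\chi .
\end{equation}
Thus $\zeta\le\frac12$ in every release. Both rounded quantities lie in $[1/(2T),1]$, so each weight takes at most $\ell$ values at each node. Also $\sum_{v,a}b_{v,t}(x,a)\le\sum_jm^jr_j\le\frac12$, as a pilot requires.

\begin{proposition}\label{prop:pilot}
This pilot satisfies conditions (i)--(iii) of Theorem \ref{thm:average}. Moreover, for every $i$,
\[
\sum_t\EE\langle f_t,y_t\rangle\ge V_i(T)-2\ell L(J+1)-2L .
\]
\end{proposition}

Retirement handles the recovering action of Proposition \ref{prop:softmax}. A policy is retired only when some coarser learner has sampled it too little. That learner has then given it a large bonus, which ensures that the nested mixture does at least as well as the retired policy.

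\appendix

\section{Additional Technical Details}\label{app:mechanism}

We describe the mechanism of Lemma \ref{lem:count}. Put $\tau=\ell^3/\zeta$. There are $\ell$ phases, and the first works on all of $U$. At the start of a phase, each of its elements $z$ is \emph{active} and has mass $\nu(z)=1/|U|$.

The phase runs in continuous time. Let $n_i$ be the number of active elements of $D\cap E_i$, and let $\nu_i$ be the mass of the active elements of $E_i$. Each $i$ has an up clock and a down clock, with respective \emph{gaps}
\[
n_i-(1+4\zeta)\nu_i\qquad\text{and}\qquad \nu_i-(1+4\zeta)n_i .
\]
A clock with gap $g$ rings at rate $\exp(g/\tau-2\ell)$. An up ring multiplies the mass of each active element of $E_i$ by $e^\zeta$, and a down ring multiplies it by $e^{-\zeta}$. An element becomes inactive after $\lceil\ell/\zeta^2\rceil$ multiplications in the phase.

The phase ends at an independent time, uniform on $[0,1]$. Active elements keep their masses as final values. Inactive elements pass to the next phase, or get mass zero if no phase remains. The estimate $\hat n_i$ is the final mass of $E_i$. The transcript lists the durations, the ring times and the clocks that rang.

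\section{Proofs of Main Theorems}

\subsection{Proof of Theorem \ref{thm:main}}

If $L>T/2$, assign actions uniformly. This is stable and has regret at most $T<2L$.

Otherwise $\eps\ge4/T^2$, and we average the pilot of Section \ref{sec:tree}. Theorem \ref{thm:average} and Proposition \ref{prop:pilot} give $\eps$-stability. On the original reward scale, they give
\[
\Reg\le4\ell L(J+1)+4L+4\le\ell^2L=\ell^{16}\sqrt{KT}/\eps .
\]
Every proposal, and hence every propensity, is at least $L/(2KT)\ge1/(\eps\sqrt{KT})$. \qed

\subsection{Proof of Theorem \ref{thm:average}}

\emph{Step 1: an ideal pilot.}
Couple the real pilot with an ideal one that uses the same coins. In an unaffordable round, the ideal pilot receives a message drawn from \eqref{eq:message}, independently of the real observation. In an affordable round, the delivered message already has law \eqref{eq:message}, given the past of both the data and the pilot. So the ideal pilot has exactly the law in Definition \ref{def:pilot}. The two pilots agree until the first unaffordable round. Steps 2 and 3 concern the ideal one.

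Fix a value $f=f_t(a_0\mid x_0)$. For $0\le s<t$, put
\[
h_s=\EE[f\mid\cP_s],\qquad M_s=\EE[h_s\mid\cH_s].
\]
The process $h$ is a martingale for the joint history of the pilot and the data. Hence $M$ is an $\cH$-martingale with $M_0=\bar\pi_t(a_0\mid x_0)$. Both processes take values in $[1/T,1]$.

\emph{Step 2: increments of $M$.}
Fix $s$ and write $h=h_{s-1}$. Let $h^o=\EE[f\mid\cP_{s-1},o]$ and $\Delta_o=h^o-h^\emptyset$. Since $p_\emptyset\ge\frac12$, we have $h^\emptyset\le2h$. Condition (ii) then gives $h^o\le14h$ and $|\Delta_o|\le12h$.

Let $I$ indicate that round $s$ is affordable. Given $\cH_{s-1}$, the new observation is independent of $\cP_{s-1}$. Therefore $M_s-M_{s-1}=\xi-\EE[\xi\mid\cH_{s-1}]$, where
\[
\xi=\frac{Y_s\,d(X_s,A_s)}{\pi_s(A_s\mid X_s)},\qquad
d(x,a)=\EE\Big[I\sum_vb_{v,s}(x,a)\Delta_{(v,x,a)}\Bigm|\cH_{s-1}\Big].
\]
Affordability gives $|\xi|\le12\kappa M_{s-1}$, so
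\begin{equation}\label{eq:jump}
|M_s-M_{s-1}|\le24\kappa M_{s-1}.
\end{equation}
By Cauchy--Schwarz and affordability,
\[
d(x,a)^2\le\kappa\,\pi_s(a\mid x)M_{s-1}\,
\EE\Big[\sum_vb_{v,s}(x,a)\Delta_{(v,x,a)}^2/h\Bigm|\cH_{s-1}\Big].
\]
Averaging over $(X_s,A_s)$ and using $y_s\ge\frac12$ yields
\[
\EE[\xi^2\mid\cH_{s-1}]\le2\kappa M_{s-1}\,\EE\Big[\sum_op_o\Delta_o^2/h\Bigm|\cH_{s-1}\Big].
\]
Let $h'$ be $h^o$ evaluated at the random message. Then $\Var(h'\mid\cP_{s-1})\ge p_\emptyset\sum_op_o\Delta_o^2$. The function $\phi(z)=z\log z$ has $\phi''\ge1/(14h)$ on $(0,14h]$. Together with Jensen's inequality, this gives
\[
\frac{\Var(h'\mid\cP_{s-1})}{28h}\le\EE[\phi(h')-\phi(h)\mid\cP_{s-1}]\le\EE[\phi(h_s)-\phi(h_{s-1})\mid\cP_{s-1}].
\]
We conclude that
\begin{equation}\label{eq:var}
\Var(M_s\mid\cH_{s-1})\le112\,\kappa M_{s-1}\,\EE[\phi(h_s)-\phi(h_{s-1})\mid\cH_{s-1}].
\end{equation}

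\emph{Step 3: concentration.}
The expectations in \eqref{eq:var} are nonnegative and telescope. For any $\cH$-stopping time $s_0$, their sum over $s>s_0$ has conditional mean
\[
\EE[f\log(f/h_{s_0})\mid\cH_{s_0}]\le M_{s_0}\log T.
\]
Put $\eta=\eps/(8\ell)$, and stop at the first $s>s_0$ with $|M_s-M_{s_0}|>\eta M_{s_0}$. Before that time, $M\le2M_{s_0}$. By \eqref{eq:var} and Chebyshev's inequality, such an exit occurs with conditional probability at most
\[
224\,\kappa\log T/\eta^2\le1/e .
\]
Start at $s_0=0$ and restart after each exit. With probability at least $1-e^{-\ell}$, there are fewer than $\ell$ exits. By \eqref{eq:jump}, each stage changes $M$ by a relative amount at most $\eta+48\kappa\le2\eta$. On this event,
\begin{equation}\label{eq:conc}
|\log(M_{t-1}/M_0)|\le4\eta\ell=\eps/2 .
\end{equation}

\emph{Step 4: the real pilot.}
By a union bound, \eqref{eq:conc} holds for all $t,x_0,a_0$ with probability at least $1-1/(2T)$. Let $\mathcal B$ be the event that the ideal pilot violates the inequality in (iii). By Doob's inequality, $\max_s\PP(\mathcal B\mid\cH_s)\le T^{-3}$ with probability at least $1-T^{-2}$.

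On these two events, we argue by induction on $t$. Suppose $\pi_s$ is within $e^{\pm\eps}$ of $\bar\pi_s$ for all $s<t$. Then $\pi_s\ge\bar\pi_s/3$, so an unaffordable round before $t$ implies $\mathcal B$. Hence $|\pi_t(a_0\mid x_0)-M_{t-1}|\le T^{-3}$. This is a relative error of at most $T^{-2}\le\eps/4$. With \eqref{eq:conc}, it completes the induction and proves stability.

It also follows that the two pilots ever differ with probability at most $1/T+T^{-5}\le2/T$. By \eqref{eq:host}, $\EE Y_t$ equals the mean of $\langle f_t,y_t\rangle$ for the real pilot. Summing over $t$ gives the reward bound. \qed

\subsection{Proof of Proposition \ref{prop:pilot}}

We use three lemmas, proved in Appendix \ref{app:aux}. Define
\[
F^v=\lambda_J\log\Psi^v_J,\qquad q^v_u=\sum_iq^v_{u,i},\qquad
c_{u,i,t}=\sum_x\frac{\mu_t(x)}{KT\,\tilde P_u(e_i(x)\mid x)}\le\frac1{\lambda_u},
\]
where $\tilde P_u$ is the rule in force in round $t$.

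\begin{lemma}[The potential]\label{lem:potential}
(i) $F^v$ is concave and nondecreasing in the wealths, and $w_{u,i}\,\partial F^v/\partial w_{u,i}=\lambda_uq^v_{u,i}$. Initially $F^v\le1$. Always $F^v\ge\lambda_v\log\Phi_v$, and $F^v\ge\lambda_u(\log\Phi_u-\ell)$ for $u\in\cT(v)$.

(ii) If each wealth changes by a factor in $[e^{-2/\ell},e^{2/\ell}]$, then $P_v$ changes by a factor in $[\frac12,2]$.

(iii) For $u\in\cT(v)$, we have $q^v_u/q^u_u\le\sum_{u'\in\cT(u)}q^v_{u'}$.
\end{lemma}

\begin{lemma}[Accuracy]\label{lem:good}
With probability at least $1-T^{-10}$, the following hold for all nodes $v$, all $i\ge1$ and all times $t$.

(i) $|\min\{\tilde B_{v,i},3\ell\}-\min\{B_{v,i},3\ell\}|\le1/\ell$.

(ii) If $i$ is alive at $v$ after round $t$, then $R_{v,i}\ge V_i(t)/\lambda_v-1$.

(iii) $P_v/2\le\tilde P_v\le2P_v$.
\end{lemma}

\begin{lemma}[Siblings]\label{lem:siblings}
For each of the $m$ children $u$ of a node, let $\mathcal E_u$ be an event determined by the history of $\cT(u)$, with $\PP(\mathcal E_u)\le1/e$. Then $\PP(\bigcap_u\mathcal E_u)\le e^{-\ell}$.
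\end{lemma}

\textbf{Check (i).} We have $f_t\ge L/(2KT)\ge1/T$, since $K\le T$ when $L\le T/2$.

\textbf{Check (ii).} Fix $\cP_{s-1}$. Compare the joint laws of all later messages and transcripts after message $o$ and after $\emptyset$. Given the transcripts so far, the law of the next message is the same in both cases. So the likelihood ratio $\Lambda$ is a product over the releases whose input contains the extra cell. There are at most $2(1+\log_2T)\le\ell$ such releases.

Applying Lemma \ref{lem:count}(ii) to them in turn gives $\EE[\Lambda^\ell\mid o]\le e$. Hence $\PP(\Lambda>e\mid o)\le e^{1-\ell}$. For fixed later messages and transcripts, the extra message multiplies each wealth by a factor in $[1,e^{6\chi}]$. By Lemma \ref{lem:potential}(ii), it at most doubles $f_t$. Therefore
\[
\EE[f_t\mid o]\le2e\,\EE[f_t\mid\emptyset]+e^{1-\ell}\le7\,\EE[f_t\mid\emptyset].
\]

\textbf{Check (iii).} The requests in a subtree depend only on that subtree's history. All nodes at level $j$ therefore have the same mean policy $\bar P_j=\EE P_{v_j}$ in a given round. For such a node $u$, Lemma \ref{lem:good}(iii) and $P_u\ge1/T$ give $\EE\tilde P_u\le3\bar P_j$.

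By Markov's inequality, $\tilde P_u(a\mid x)>3e\bar P_j(a\mid x)$ has probability at most $1/e$. Apply Lemma \ref{lem:siblings}, and take a union bound over nodes, rounds, types and actions. With probability at least $1-T^{-5}$,
\[
\sum_vb_{v,t}\le\sum_{j=0}^Jm^jr_j\cdot3e\bar P_{j+1}
=\frac{3e\kappa}{m}\sum_{j=1}^{J+1}m^{-j}\bar P_j\le\frac\kappa3\,\EE f_t .
\]

\textbf{Regret.} Fix a node $v$. We first bound the growth of $F^v$. A message multiplies an affected wealth by at most
\[
e^{\alpha+\beta}\le1+\frac1{\lambda_ub_{u,t}}+2\beta,
\]
and retirement only lowers wealth. By \eqref{eq:message}, the conditional mean of the next value of $w_{u,i}$ is at most
\[
w_{u,i}\Big(1+\frac{\EE Y_t(e_i(X_t))}{\lambda_u}+4c_{u,i,t}-\frac{32}T\Big).
\]
By Lemma \ref{lem:potential}(i), the conditional mean increase of $F^v$ is at most
\begin{equation}\label{eq:drift}
\langle Q_v,y_t\rangle+4\sum_{u,i}\lambda_uq^v_{u,i}c_{u,i,t}-\frac{32}T\sum_u\lambda_uq^v_u .
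\end{equation}

Suppose the conclusion of Lemma \ref{lem:good}(iii) holds at the start of the round. Then $\tilde P_u\ge Q_u/4$, so $\sum_iq^u_{u,i}c_{u,i,t}\le4/T$. Also $q^v_{u,i}=(q^v_u/q^u_u)q^u_{u,i}$. By Lemma \ref{lem:potential}(iii), the middle term of \eqref{eq:drift} is at most
\[
\frac{16}T\sum_u\lambda_u\sum_{u'\in\cT(u)}q^v_{u'}\le\frac{32}T\sum_{u'}\lambda_{u'}q^v_{u'},
\]
because temperatures increase geometrically down the tree. The last term of \eqref{eq:drift} cancels it. In the remaining case, which has probability at most $T^{-10}$, the middle term is at most $4$. Thus
\begin{equation}\label{eq:upper}
\EE F^v(T)\le\sum_t\EE\langle Q_v,y_t\rangle+2 .
\end{equation}

For a lower bound, fix $i$ and work on the event of Lemma \ref{lem:good}. Note that $(1-32/T)^T\ge e^{-64}$. If $i$ is alive at $v$ at the end, then
\[
F^v(T)\ge\lambda_v\log w_{v,i}\ge V_i(T)-\ell\lambda_v.
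\]
Otherwise, let $u$ be a deepest strict descendant at which $\tilde B_{u,i}\ge3\ell$ ever occurred. Then $i$ is still alive at $u$, and $B_{u,i}\ge3\ell-1$. Hence
\[
F^v(T)\ge V_i(T)+\lambda_u\big(3\ell-2-64-\log(N+1)-\ell\big)\ge V_i(T).
\]
Off the event, the dummy policy still gives $F^v(T)\ge-\ell\lambda_v$. So $\EE F^v(T)\ge V_i(T)-\ell\lambda_v-1$.

Passing from $Q_v$ to $P_v$ loses at most $\lambda_v$ in total. By \eqref{eq:upper},
\[
\sum_t\EE\langle P_v,y_t\rangle\ge V_i(T)-2\ell\lambda_v.
\]
In the proposal, each level $j\le J$ therefore costs at most $m^{-j}\cdot2\ell\lambda_j=2\ell L$. The uniform component costs at most $m^{-J-1}T\le2L$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Use a constant context and Bernoulli rewards. Under $\PP_0$, all means are $\frac12$. Choose an action $a$ whose reference probabilities sum to at most $T/K$. Put
\[
\Delta=\min\{\sqrt{K/T}/8,\ \eps\},\qquad k_0=\lfloor1/(10\eps)\rfloor.
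\]
For $k\le k_0$, let $\PP_k$ raise the mean of $a$ to $\frac12+k\Delta\le0.6$. Let $n_k$ be the sum of the reference probabilities of $a$ under $\PP_k$.

We show by induction that $n_k\le e^{2k\eps}T/K$. Given this bound, the expected number of pulls of $a$ under $\PP_k$ is at most $e^\eps n_k+1\le1.5\,T/K$. For $k<k_0$, the chain rule gives
\[
\KL(\PP_k\|\PP_{k+1})\le5\Delta^2\cdot1.5\,T/K\le1/8.
\]
By Pinsker's inequality, the two laws are within $\frac14$ in total variation. So, with positive probability, $\sum_t\pi_t(a)$ is within a factor $e^{\pm\eps}$ of both $n_k$ and $n_{k+1}$. This gives $n_{k+1}\le e^{2\eps}n_k$.

Under $\PP_{k_0}$, the regret is therefore at least $k_0\Delta T/4\ge\Delta T/(80\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:inference}}

Let $\gamma$ be the propensity floor in Theorem \ref{thm:main}, and put $\delta=(\gamma T)^{-1/2}$. Since $\eps_T\to0$, we have $1/\gamma=o(\sqrt T)$ and $\delta^2=o(T^{-1/2})$. The matrix $H=\nabla G(\theta^*)$ and its inverse are bounded by Assumption \ref{ass:reg}.

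\emph{Linearization.} Second moments of martingales give $G_T(\theta)-G(\theta)=O_p(\delta)$ at each $\theta$, and $\nabla G_T(\theta^*)-H=O_p(\delta)$. Taking expectations gives
\[
\frac1T\sum_t\frac1{\pi_t(A_t\mid X_t)}=O_p(1),\qquad
\frac1{T^2}\sum_t\frac1{\pi_t(A_t\mid X_t)^2}=O_p(\delta^2).
\]
By the first bound, $G_T$ and $\nabla G_T$ have Lipschitz constants $O_p(1)$. In particular, $G_T-G\to0$ uniformly in probability.

At the point $\theta^*-H^{-1}G_T(\theta^*)$, Taylor's theorem gives $G_T=O_p(\delta^2)$. The same then holds at $\hat\theta$. So $\hat\theta$ is consistent, and a second expansion gives
\[
\hat\theta-\theta^*=-H^{-1}G_T(\theta^*)+O_p(\delta^2).
\]
Put $d_t=c^\top H^{-1}\psi_t(\theta^*)$. The term squared in $\hat s^2$ differs from $d_t$ by $O_p(\delta)/\pi_t(A_t\mid X_t)$, uniformly in $t$. By the triangle inequality,
\[
\hat s=T^{-1}\Big(\sum_td_t^2\Big)^{1/2}+O_p(\delta^2).
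\]

\emph{Normal limit.} We have $|d_t|\le C'/\gamma=o(\sqrt T)$ for a constant $C'$. The conditional means $\bar d_t=\EE[d_t\mid\cH_{t-1}]$ are deterministic and sum to zero. By stability, with probability tending to one, $\sum_t\EE[d_t^2\mid\cH_{t-1}]$ is within a factor $e^{\pm\eps}$ of the deterministic number
\[
s_T^2=\sum_{t,a}\EE\,\frac{(c^\top H^{-1}g_a(X_t,Y_t(a);\theta^*))^2}{\bar\pi_t(a\mid X_t)}.
\]
By Assumption \ref{ass:reg}(iii), $s_T^2$ is at least a constant times $T$. The martingale $\sum_t(d_t^2-\EE[d_t^2\mid\cH_{t-1}])$ thus has predictable variation $o_p(s_T^4)$, and so $\sum_td_t^2/s_T^2\to1$ in probability.

Every subsequence has a further subsequence along which $\sum_t\bar d_t^2/s_T^2$ converges to some $\omega\in[0,1]$. Along it, the martingale central limit theorem \cite[Corollary 3.1]{HH} gives $\sum_td_t/s_T\xrightarrow{d}\mathcal N(0,1-\omega)$. The Wald statistic has the same limit. For identically distributed rounds, $\bar d_t=0$ and $\omega=0$. \qed

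\subsection{Proof of Proposition \ref{prop:softmax}}

With constant outcomes $(1,0)$, the regret is $\sum_t\EE\pi_t(2)\ge\gamma T$. Also $Z_t\ge0$ has mean $t$, so convexity gives $\EE\pi_{t+1}(2)\ge1/(1+e)$ for $t\le\lambda$. The regret assumption therefore forces $\gamma=o(T^{-1/3})$ and $\lambda=o(T^{2/3})$.

Let $n=\lfloor(T-1)/2\rfloor$ and $s=\sqrt{n/\gamma}$. Then $\lambda=o(s)$, $1/\gamma=o(s)$ and $s=o(n)$. Use outcomes $(1,0)$ for $n$ rounds and $(0,1)$ afterwards. For $t\le2n$, the process $Z_t-\min\{t,2n-t\}$ is a martingale. Its increments and their conditional variances are at most $1/\gamma$, so its maximum absolute value is $O_p(s)$.

For any $\eta>0$, it follows that $\pi_{t+1}(2)=\gamma(1+o_p(1))$ uniformly over $\eta n\le t\le(2-\eta)n$. In this range, the conditional variances are $o_p(1)$ in the first half and $(1+o_p(1))/\gamma$ in the second. The other rounds contribute $O(\eta s^2)$. Hence the predictable variation at time $2n$ is $s^2(1+o_p(1))$, and $Z_{2n}/s\xrightarrow{d}\mathcal N(0,1)$. Since $\lambda=o(s)$, the claim holds with $t_T=2n+1$. \qed

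\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:count}}

(i) Consider a phase containing $n$ elements of $D$, and let its clocks run on all of $[0,1]$. Call a ring \emph{correct} if its gap is at least $\tau$. An incorrect ring occurs with probability at most $2Ne^{1-2\ell}$. Summing over the elements of the phase, define
\[
\Gamma=\sum_z\Big(\nu(z)-1\{z\in D\}\big(1+\log\nu(z)\big)\Big)\ge0 .
\]
Its initial value is $\Gamma_0\le n\log|U|+1$. A correct up ring lowers $\Gamma$ by
\[
\zeta n_i-(e^\zeta-1)\nu_i\ge\zeta\big(n_i-(1+\zeta)\nu_i\big)\ge\max\{\zeta^2n_i,1\}.
\]
A correct down ring lowers it by
\[
(1-e^{-\zeta})\nu_i-\zeta n_i\ge\zeta\big((1-\zeta/2)\nu_i-n_i\big)\ge\max\{\zeta^2n_i,1\}.
\]
If all rings are correct and $n\ge1$, the elements of $D$ are multiplied at most $\Gamma_0/\zeta^2\le n\ell/(2\zeta^2)$ times in total. So at most half of them become inactive.

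At most $\Gamma_0+1$ states are visited before the first incorrect ring. A state with a gap of at least $4\ell\tau$ is left at rate at least $e^{2\ell}$. The expected time spent in such states before an incorrect ring is thus at most $(\Gamma_0+1)e^{-2\ell}$. This also bounds the probability that the uniform end time falls in that set of times.

Hence, with probability at least $1-e^{-\ell}$, every phase has only correct rings and ends with all gaps below $4\ell\tau$. No element of $D$ then remains after $\ell$ phases. Summing the final gaps over the phases gives
\[
|D\cap E_i|\le(1+4\zeta)\hat n_i+4\ell^2\tau,\qquad
\hat n_i\le(1+4\zeta)|D\cap E_i|+4\ell^2\tau,
\]
which proves (i).

(ii) Given the transcript so far, adding $z$ changes the logarithm of a clock's rate by some $\delta$ with $|\delta|\le3/\tau$. Moreover, $\delta=0$ unless $z$ is active and lies in that clock's set. Such clocks ring at most $2\ell/\zeta^2$ times per phase. On every path, therefore,
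\[
\sum_{\text{rings}}\delta^2\le\ell\cdot\frac{2\ell}{\zeta^2}\cdot\frac9{\tau^2}=18\ell^{-4}.
\]
Write $r'$ for the rates under $D'$. The likelihood ratio of the two jump processes satisfies
\[
\log\Lambda=\sum_{\text{rings}}\delta-\int\sum_{\text{clocks}}r'(1-e^{-\delta}) .
\]
Put $\vartheta=\log(1+\ell(1-e^{-\delta}))$. Since $\ell|\delta|\le\frac14$, we have $\vartheta\ge\ell\delta-5\ell^2\delta^2$. Consequently,
\[
\Lambda^\ell\le e^{90/\ell^2}\exp\Big(\sum_{\text{rings}}\vartheta-\int\sum_{\text{clocks}}r'(e^\vartheta-1)\Big).
\]
The last factor is itself a likelihood ratio, for rates $r'e^\vartheta$ against rates $r'$. It has mean one under $D'$, and $90/\ell^2\le1/\ell$. \qed

\subsection{Proof of Lemma \ref{lem:potential}}

(i) The maps $z\mapsto z^{1/m}$ and $z\mapsto\log z$ are concave and increasing, which gives the first claim. The derivative formula is the chain rule. The quantity $\lambda_k\log\Psi^v_k$ is nondecreasing in $k$, which gives both lower bounds. Initially every $\Phi_u=1$, so $\Psi^v_J\le1+Te^{-\ell}$ and $F^v\le T^2e^{-\ell}\le1$.

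(ii) Each $\log\Psi^v_k$ changes by at most $2/\ell$. Formula \eqref{eq:q} contains at most $J+1$ ratios, and $4(J+1)/\ell\le\log2$.

(iii) The case $u=v$ is trivial. Let $u\ne v$ be at level $k$, and let $u'\in\cT(u)$ be at level $k'>k$. Run the recursion for $\Psi^u$ from an arbitrary starting value $\Psi_k=z$, and put
\[
\varphi(z)=\prod_{n=k}^{k'-1}\Psi_n^{1/m-1}.
\]
The function
\[
z\varphi(z)=\Psi_{k'-1}^{1/m}\prod_{n=k+1}^{k'-1}\frac{\Psi_{n-1}^{1/m}}{\Psi_n}
\]
is nondecreasing in $z$, because each factor is.

Now take $z_0=e^{-\ell}\Phi_u$. The recursion for $\Psi^v$ has $\Psi^v_k\ge z_0$, and adds at least as much at every later level. By \eqref{eq:q},
\[
\frac{q^v_u}{q^v_{u'}}
=\frac{z_0\prod_{n=k}^{k'-1}(\Psi^v_n)^{1/m-1}}{e^{-\ell}\Phi_{u'}}
\le\frac{z_0\varphi(z_0)}{e^{-\ell}\Phi_{u'}}
\le\frac{\Phi_u\varphi(\Phi_u)}{e^{-\ell}\Phi_{u'}}
=\frac{q^u_u}{q^u_{u'}} .
\]
Thus $(q^v_u/q^u_u)\,q^u_{u'}\le q^v_{u'}$, which also holds for $u'=u$. Summing over $u'\in\cT(u)$ proves the claim. \qed

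\subsection{Proof of Lemma \ref{lem:good}}

For a node $v$ and a policy $i$, define
\[
C_{v,i}(t)=\sum_{s\le t}c_{v,i,s},\qquad
W_{v,i}(t)=\sum_{s\le t}\sum_x\frac{\mu_s(x)}{\lambda_v^2\,b_{v,s}(x,e_i(x))}.
\]
Let $A_{v,i}$ be the sum of the squared increments of $R_{v,i}$. The conditional means of the increments of $B_{v,i}$ sum to at least $C_{v,i}/2$. Those of $R_{v,i}$ sum to at least $V_i(t)/\lambda_v-W_{v,i}$, and those of $A_{v,i}$ sum to at most $W_{v,i}$.

Using \eqref{eq:small}, apply Lemma \ref{lem:freedman} to $B_{v,i}$, $R_{v,i}$ and $A_{v,i}$, with $\theta=1/(8\chi)$, $1/\sigma$ and $1/(8\chi^2)$ respectively. This gives, at all times,
\begin{equation}\label{eq:three}
C_{v,i}\le4B_{v,i}+1,\qquad
R_{v,i}\ge\frac{V_i(t)}{\lambda_v}-\frac{2W_{v,i}}\sigma-\ell\sigma,\qquad
A_{v,i}\le2W_{v,i}+8\chi^2\ell .
\end{equation}
By a union bound, with probability at least $1-T^{-10}$, these inequalities hold for all $v,i$ and every release satisfies Lemma \ref{lem:count}(i). We work on this event.

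A released score combines at most $\ell^2$ groups. Adding their errors gives
\begin{equation}\label{eq:release}
|\tilde R_{v,i}-R_{v,i}|\le\frac{4A_{v,i}}\sigma+4\ell^{-2},\qquad
|\tilde B_{v,i}-B_{v,i}|\le\frac{16\chi}{\sigma}B_{v,i}+4\ell^{-2}\le\sigma B_{v,i}+4\ell^{-2}.
\end{equation}
If $B_{v,i}\le4\ell$, the second error is at most $1/\ell$. If $B_{v,i}>4\ell$, then $\tilde B_{v,i}>3\ell$. This proves (i).

Suppose $i$ is alive at a non-leaf $v$. Each child $u$ has $\tilde B_{u,i}<3\ell$, so $B_{u,i}\le4\ell$ and $C_{u,i}\le17\ell$. The definition of the requests gives
\[
W_{v,i}\le2\chi\sum_{u\text{ child of }v}C_{u,i}\le170\,\ell^2\chi\le\sigma^2/4 .
\]
For a leaf, $W_{v,i}\le2\chi$ directly. In either case, \eqref{eq:three} gives (ii) and $A_{v,i}\le\sigma^2$. Then \eqref{eq:release} gives $|\tilde R_{v,i}-R_{v,i}|\le1/\ell$. Every nonzero wealth is thus within a factor $e^{\pm2/\ell}$ of its released version, and Lemma \ref{lem:potential}(ii) proves (iii). \qed

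\subsection{Proof of Lemma \ref{lem:siblings}}

The subtrees are dependent, since at most one receives a message in each round. We show that relative entropy is still superadditive across them, up to a factor five.

Let $I(q,p)=q\log(q/p)-q+p\ge0$. Consider one round, with message law $(p_o)$ and any other law $(q_o)$. Let $p^u\le\frac12$ and $q^u$ be their total masses on messages addressed to $\cT(u)$. Then
\[
I(1-q^u,1-p^u)\le2(q^u-p^u)^2\le4I(q^u,p^u)\le4\sum_{o\text{ to }\cT(u)}I(q_o,p_o).
\]
The relative entropy of what $\cT(u)$ observes equals $I(1-q^u,1-p^u)+\sum_{o\text{ to }\cT(u)}I(q_o,p_o)$. Summed over the children $u$, it is therefore at most $5\,\KL(q\|p)$.

Represent the coins of each node by an independent seed drawn at time zero. Let $\mathbb Q$ be $\PP$ conditioned on $\bigcap_u\mathcal E_u$, which we may assume has positive probability. Let a subscript $u$ denote the law of the seeds and messages of $\cT(u)$. Expand each $\KL(\mathbb Q_u\|\PP_u)$ by the chain rule. The seed terms sum to at most the joint seed term, by independence under $\PP$.

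Under $\PP$, the law of the next observation of $\cT(u)$ depends only on that subtree's past. By convexity, conditioning on the past of the whole pilot can only increase the corresponding term. The one-round inequality then gives
\[
m\le\sum_u\KL(\mathbb Q_u\|\PP_u)\le5\,\KL(\mathbb Q\|\PP)=5\log\frac1{\PP(\bigcap_u\mathcal E_u)}.
\]
The first inequality holds because $\mathbb Q(\mathcal E_u)=1$ and $\PP(\mathcal E_u)\le1/e$. Since $m=5\ell$, the lemma follows. \qed

\section{Additional Technical Lemmas}

We use the following standard form of Freedman's inequality; compare \cite[Theorem 1]{BLLRS}.

\begin{lemma}\label{lem:freedman}
Let $\xi_s\in[0,c]$ be adapted, let $\EE_{s-1}$ denote expectation given the past, and let $0<\theta\le1/c$. With probability at least $1-2e^{-\ell}$, for all $t$,
\[
\Big|\sum_{s\le t}(\xi_s-\EE_{s-1}\xi_s)\Big|\le\theta\sum_{s\le t}\EE_{s-1}\xi_s^2+\frac\ell\theta .
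\]
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
\[
\exp\Big(\pm\theta\sum_{s\le t}(\xi_s-\EE_{s-1}\xi_s)-\theta^2\sum_{s\le t}\EE_{s-1}\xi_s^2\Big)
\]
is a supermartingale for either sign. Apply Ville's inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{GX} Y. Guo and Z. Xu. Statistical inference for misspecified contextual bandits. arXiv:2606.22639, 2026.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{LW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 1982.
\bibitem{PK} S. Praharaj and K. Khamaru. Avoiding the price of adaptivity: inference in linear contextual bandits via stability. arXiv:2512.20368, 2025.
\bibitem{Halder} B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj and K. Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.
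\bibitem{CL} Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
\bibitem{ZCTM} K. W. Zhang, N. Closser, A. L. Trella and S. A. Murphy. Replicable bandits for digital health interventions. Preprint, 2024.
\bibitem{Hadad} V. Hadad, D. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 2021.
\bibitem{Bibaut} A. Bibaut, M. Dimakopoulou, N. Kallus, A. Chambaz and M. van der Laan. Post-contextual-bandit inference. \emph{NeurIPS}, 2021.
\bibitem{LDR} J. Leiner, R. Dunn and A. Ramdas. Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218, 2025.
\bibitem{LZ} X. Li and A. Zhao. Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998, 2026.
\bibitem{Sengupta} S. Sengupta, K. Khamaru, S. Ghosh and T. Dasgupta. Design stability in adaptive experiments: implications for treatment effect estimation. arXiv:2510.22351, 2025.
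\bibitem{BLLRS} A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.
\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem{McF} D. McFadden. Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}, 1978.
\bibitem{PREM} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva. PREM: privately answering statistical queries with relative error. \emph{COLT}, 2025.
\bibitem{HR} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{KMS} H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
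\bibitem{SBW} J. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{JMLR}, 2024.
\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 1976.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\end{document}
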